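# Where Self-Repelled Annealing Ends Up: A Fill–Spill–Merge Law at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an annealing diffusion on a compact manifold that is repelled, with fixed strength, by its own density. For every smooth objective and every smooth schedule decreasing to zero, the density converges in total variation. Under a gap condition on the global minimum, we compute the worst-case probability of ending away from that minimum. It is a volume, and it varies continuously with the cooling constant. Our main result describes the whole slow evolution for generic objectives and low initial temperature. After an initial relaxation, all nonincreasing schedules follow one explicit curve of densities, and the schedule only sets a clock $s$ on this curve. The curve is given by the fill–spill–merge rule of hydrology, with every mountain pass lowered by $s$.

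**Keywords** Diffusions · Simulated annealing · Metastability · Porous medium equation

## 1 Introduction

With temperature $c/\log t$, simulated annealing finds the global minimum of an objective $U$ when $c$ exceeds the depth of the deepest trap, and it can fail when $c$ is smaller (see [1, 2]). To ease the escape from traps, Sun and Garcia [3] add a force $-k\nabla V$ to the drift, where $V$ is the density of an auxiliary diffusion kept at constant temperature. They observe that the auxiliary thread is lost to the search, and they ask about the effect of several interacting threads.

In this paper, we remove the auxiliary thread and let $V$ be the density of the annealing threads themselves. We ask where they end up, especially when cooling is too fast for them to reach equilibrium. The difficulty is a feedback that is absent from [3]. The mass in a well lowers the barrier of that well, so each escape makes later escapes harder.

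We work on a compact manifold with fixed $k>0$ and a smooth nonincreasing temperature $T(t)$. We prove that the density converges whenever $T(t)\to0$. Under a gap condition, we obtain an exact formula for the worst-case failure probability. For generic $U$, we then show that

$$V(t)\approx P_{s(t)},\qquad s(t)=\max_{u\le t}T(u)\log(1+u),$$

uniformly over large times and over all such schedules with small $T(0)$. The density $P_s$ is computed by a finite recursion on the saddles of $U$. The mass behaves like water that fills wells, spills over passes and merges into larger lakes, except that every pass is lowered by $s$.

Our work is related to the theory of metastability. Without interaction, the state at time $e^{s/T}$ is a step function of $s$ (see [4, 5]). Freidlin and Koralov [6] showed that it can vary continuously when the small diffusion coefficient depends on the solution. Their general result assumes that the hierarchy of cycles does not change, and their nonlinearity vanishes with the noise, whereas ours does not. For repulsive drifts, Chaudru de Raynal et al. [7] prove a reduced exit cost under a global contraction condition, which excludes multiple wells. They identify the leakage of mass between wells as an obstacle and illustrate it on a two-state chain. Kumar, Pal and Shpielberg [8] derive, by physical arguments in one dimension, an Arrhenius law in which the barrier is measured from the highest occupied level. Our results account for the leakage, for the local repulsion of [3], with any number of wells and in any dimension.

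The annealing theorems for nonlinear diffusions in [9, 10] concern other interactions and give sufficient conditions for reaching the optimum. They do not describe the outcome of faster cooling. At zero temperature our equation is a porous medium equation with drift, whose stabilization was proved by Bertsch and Hilhorst [11]. For such equations, the long-time limit need not commute with the removal of a regularization [12]. In our setting, the curve $P_s$ connects the two iterated limits. The recursion with $s=0$ is the Fill–Spill–Merge algorithm of Barnes, Callaghan and Wickert [13]. Our contribution is to derive it, with lowered passes, from the diffusion.

The paper is organized as follows. Section 2 sets up the model. Section 3 studies when a well loses or retains mass. Section 4 proves convergence and the worst-case formula. Section 5 proves the fill–spill–merge law, and Sect. 6 works out an example. Section 7 concludes.

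## 2 Framework

Let $M$ be a compact connected Riemannian manifold of dimension $n$ without boundary, for instance a flat torus. Let $U:M\to\mathbb R$ be smooth, with a global minimizer $x_*$, and fix $k>0$. A *schedule* is a smooth nonincreasing function $T:[0,\infty)\to(0,1]$. Convergence of densities is in $L^1(M)$.

### 2.1 Self-Repelled Diffusion

We consider

$$dX(t)=-\nabla U(X(t))\,dt-k\nabla V(t,X(t))\,dt+\sqrt{2T(t)}\,dW(t),$$

where $V(t,\cdot)$ is the density of $X(t)$. With $p_T(r):=Tr+kr^2/2$ and $\mu:=U+kV+T\log V$, the Fokker–Planck equation is

$$\partial_tV=\Delta p_T(V)+\nabla\cdot(V\nabla U)=\nabla\cdot(V\nabla\mu).\tag{1}$$

If several threads share a schedule and each is repelled by the average of all their densities, that average also solves (1). All our results are statements about (1), started from a continuous probability density $V_0$.

Let $R_T:\mathbb R\to(0,\infty)$ be the inverse of $r\mapsto kr+T\log r$, so that $V=R_T(\mu-U)$. For each $y$, the value $R_T(y)$ is monotone in $T$, and $R_T(y)\to y_+/k$ locally uniformly as $T\downarrow0$. From $R_T(y)=e^{(y-kR_T(y))/T}$ we get

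$$R_T(y)\le e^{y/T},\qquad\text{and}\qquad R_T(y)\ge e^{y/T-1}\ \text{ if } ke^{y/T}\le T.\tag{2}$$

For constant $\lambda$, the function $R_T(\lambda-U)$ annihilates the right side of (1). Take $\lambda$ so large that this function exceeds $\max\{1,V_0\}$ for all $T\le1$. It then increases as $T$ decreases, so it is a supersolution, and it is at most $B:=(\lambda-\min U)/k$. Classical parabolic theory [14] gives a unique global solution of (1), smooth and positive for $t>0$, with unit mass and $V\le B$.

The free energy $\int[UV+\frac k2V^2+T(V\log V-V+1)]$ is at least $\min U$. Since $T'\le0$, its derivative is at most $-D$, where $D:=\int V|\nabla\mu|^2$. Hence

$$\int_0^\infty D(t)\,dt\le E.\tag{3}$$

The constants $B$ and $E$ do not depend on the schedule.

### 2.2 Lakes

For $U(x)<g\le\infty$, let $C(x,g)$ be the connected component of $\{U<g\}$ containing $x$. Let $H(x,y)$ be the infimum, over paths from $x$ to $y$, of the maximum of $U$ on the path. The function $H$ is continuous, and $H(x,y)<g$ if and only if $y\in C(x,g)$.

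**Definition 2.1** Let $\rho$ be a continuous probability density. A point $x$ is *wet* if $\rho(x)>0$, and its *level* is $h(x):=U(x)+k\rho(x)$. For $s\in[0,\infty]$, the density $\rho$ is *$s$-stable* if, for every wet $x$,

$$k\rho=(h(x)-U)_+\quad\text{on } C(x,h(x)+s).\tag{4}$$

Thus a lake has one level throughout the region that can be reached by climbing less than $s$ above its surface.

If the sets in (4) for $x$ and $y$ meet and $h(x)\ge h(y)$, then the first contains $y$, so the levels and the sets coincide. These sets therefore form an at most countable disjoint family. The only $\infty$-stable density is

$$\rho_*:=(h_*-U)_+/k,\qquad\text{where }\int(h_*-U)_+=k.$$

## 3 Local Escape Problem

In this section, we show that small dissipation forces stability and that stable lakes retain their mass.

### 3.1 Small Dissipation

**Lemma 3.1** *Let $T_j\to0$, and let $\rho_j\le B$ be smooth positive probability densities. Define $\mu_j$ and $D_j$ from $\rho_j$ and $T_j$ as above. Suppose that $D_j\to0$ and $\limsup T_j\log D_j\le-s$, where $s\in[0,\infty]$. Then a subsequence of $\rho_j$ converges to an $s$-stable density.*

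*Proof* We have $k^2\rho_j|\nabla\rho_j|^2\le2\rho_j|\nabla\mu_j|^2+2\rho_j|\nabla U|^2$. Hence $\rho_j^{3/2}$ is bounded in the Sobolev space $H^1$, and a subsequence of $\rho_j$ converges a.e. and in $L^1$ to a density $\rho$.

Let $\lambda$ be rational, let $O$ be a component of $\{U<\lambda+s\}$, and let $S\subset O$ be compact. Put $y=\lambda-\max_SU>-s$. On $S\cap\{\mu_j>\lambda\}$ we have $\rho_j\ge R_{T_j}(y)$, so

$$\int_S|\nabla\max\{\mu_j,\lambda\}|^2\le D_j/R_{T_j}(y)\to0.$$

For $s=0$, this uses $R_{T_j}(y)\to y/k>0$. For $s>0$, it follows from (2), after decreasing $y$ into $(-s,0)$ if necessary.

The functions $\max\{\mu_j,\lambda\}$ are uniformly bounded. By Poincaré's inequality and a diagonal extraction, they converge a.e. on $O$ to a constant, for every pair $(\lambda,O)$. Let $M'$ be a set of full measure on which all these convergences hold.

Let $x\in M'$ be wet. Then $\mu_j(x)\to h(x)$. For rational $\lambda\in(U(x),h(x))$, it follows that $\mu_j\to h(x)$ on $M'\cap C(x,\lambda+s)$. Since $\rho_j=R_{T_j}(\mu_j-U)$, letting $\lambda\uparrow h(x)$ proves (4) at the points of $M'$.

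Consequently, on $M'$, $k\rho$ equals the supremum over wet $x\in M'$ of the functions $(h(x)-U)\mathbf 1_{C(x,h(x))}$. These are uniformly Lipschitz, so $\rho$ has a continuous version. This version satisfies (4) for all wet $x\in M'$. Any of its wet points lies in $C(x,h(x))$ for such an $x$ and has the same level as $x$. It is therefore $s$-stable. □

### 3.2 Retention

The next proof localizes the usual $L^1$ comparison argument for nonlinear diffusions (see [15]).

**Lemma 3.2** *Let $C$ be a component of $\{U<g\}$, let $0<d<g-h$, and put $\Lambda=k^{-1}(h-U)_+\mathbf 1_C$. There are a constant $K$ and a function $\omega$ with $\omega(0+)=0$ such that, for every schedule, every solution and all $t_0\le t_1$,*

$$\int(\Lambda-V(t_1))_+\le\int(\Lambda-V(t_0))_++\omega(T(t_0))+K\int_{t_0}^{t_1}e^{-d/T(t)}dt.$$

*If $C=M$, one can take $K=0$.*

*Proof* Put $r=R_{T(t)}(h-U)$ and $w=(r-V)_+$. As $r$ annihilates the right side of (1), Kato's inequality gives, in distributions,

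$$\partial_tw\le\Delta\big(p_T(r)-p_T(V)\big)_++\nabla\cdot(w\nabla U)+|\partial_tr|.$$

Test this against a smooth $\chi:M\to[0,1]$ that is supported in $C$ and equals $1$ on the compact set $C\cap\{U\le h+d\}$. If $C=M$, take $\chi=1$. On the support of $\nabla\chi$, (2) gives $w\le r\le e^{-d/T}$ and $p_T(r)\le(1+k)e^{-d/T}$. Therefore

$$\frac d{dt}\int\chi w\le Ke^{-d/T}+\int|\partial_tr|.$$

Set $\omega(T)=3\|R_T(h-U)-(h-U)_+/k\|_1$. By monotonicity in $T$, the time integral of the last term is at most $\omega(T(t_0))/3$. The same quantity bounds the difference between $\int\chi w$ and $\int(\Lambda-V)_+$ at $t_0$ and at $t_1$. □

**Lemma 3.3** *Let $V_j$ be solutions with schedules $T_j$, and let $u_j\le t_j$. Suppose that $T_j(u_j)\to0$ and that $V_j(u_j)$ converges to an $s'$-stable density $\rho'$. Let $s'\le s<\infty$, and suppose that*

$$\int_{u_j}^{t_j}e^{-d/T_j(t)}dt\to0\quad\text{for all } d>s.\tag{5}$$

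*Then $\int\big(\rho'-(s-s')/k-V_j(t_j)\big)_+\to0$. If $s=s'$, then $V_j(t_j)\to\rho'$. The last conclusion also holds, without (5), when $s'=\infty$.*

*Proof* Take a lake of $\rho'$ with level $h'$, and let $C$ be its set in (4), a component of $\{U<g\}$ with $g=h'+s'$. Apply Lemma 3.2 with $h=g-s-2\delta$ and $d=s+\delta$. Since $\Lambda\le\rho'$, the right side tends to zero. Letting $\delta\downarrow0$ proves the first claim on $C$. Dominated convergence allows us to sum over the lakes.

When $s=s'$, equality of masses turns this one-sided estimate into convergence. When $s'=\infty$, use Lemma 3.2 with $C=M$ and $h=h_*$. □

## 4 Global Asymptotic Behavior

In this section, the initial temperature need not be small, and $U$ need not be generic.

**Theorem 4.1** *Let $T$ be a schedule with $T(t)\to0$, and put*

$$c:=\limsup_{t\to\infty}T(t)\log t\in[0,\infty].$$

*Every solution of (1) converges to a $c$-stable density $V_\infty$.*

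*Proof* Choose $v_j\to\infty$ with $T(v_j)\log v_j\to c$. By (3), there is $u_j\in[v_j/2,v_j]$ with $D(u_j)\le2E/v_j$. For large $j$,

$$T(u_j)\log D(u_j)\le T(v_j)\log(2E/v_j)\to-c.$$

By Lemma 3.1, a subsequence of $V(u_j)$ converges to a $c$-stable density $V_\infty$. For $d>c$ we have $\int_0^\infty e^{-d/T}dt<\infty$. Lemma 3.3 thus gives $V(t_j)\to V_\infty$ for every choice of $t_j\ge u_j$. □

Let $d_*(x):=H(x,x_*)-U(x)$ be the climb needed to reach $x_*$ from $x$. As in [3], a meaningful guarantee requires the repulsion to be weak compared with the gap between minima. We assume that

$$d_*=0\quad\text{on }\{U<h_*\}.\tag{6}$$

If the global minimizer is unique and nondegenerate, then for small $k$ condition (6) holds and $\{U<h_*\}$ lies in its basin of attraction.

**Proposition 4.1** *Let $T$ and $c$ be as in Theorem 4.1, and assume (6). Taking the supremum over all starting times and initial densities,*

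$$\sup\int_{\{U\ge h_*\}}V_\infty=\min\Big\{1,\ \frac1k\int_M(d_*-c)_+\Big\}.\tag{7}$$

*Proof* Let $x$ be a wet point of $V_\infty$ with $U(x)\ge h_*$, so that $h(x)>h_*$. Suppose that $h(x)+c>H(x,x_*)$. Then $C(x,h(x)+c)$ contains $\{U<h_*\}$, and (4) makes the mass exceed one. Hence $kV_\infty(x)\le d_*(x)-c$, which proves the upper bound.

For the lower bound, we may assume $c<\infty$. Let

$$\bar\rho=k^{-1}(d_*-c')_++k^{-1}(h'-U)_+.$$

Choose $c'\ge c$ so that the mass of the first term is the right side of (7), and choose $h'\le h_*$ so that the total mass is one. By (6), the first term vanishes on $\{U<h_*\}$.

We check that $\bar\rho$ is $c$-stable. If the first term is positive at $x$, then $g:=H(x,x_*)>h_*+c$, and the level of $x$ is $g-c'$. On $C(x,g)$ we have $H(\cdot,x_*)=g$, so the second term vanishes there and (4) holds. If the second term is positive at $x$, then $H(\cdot,x_*)<h_*+c$ on $C(x,h'+c)$. The first term vanishes there, and (4) holds again.

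By Lemma 3.3, the limit of the solution started from $\bar\rho$ at time $t_0$ tends to $\bar\rho$ as $t_0\to\infty$. □

The right side of (7) vanishes exactly when $c\ge c_*:=\max d_*$, which is the classical critical constant. So, under (6), self-repulsion does not lower this constant. Its benefit appears below it. Without interaction, a trap deeper than $c$ can keep almost all the mass. With interaction, it keeps at most a volume divided by $k$. If $c_*>0$ is attained at a single nondegenerate local minimum, (7) is of order $(c_*-c)^{1+n/2}$ as $c\uparrow c_*$.

## 5 Selection of the Limit

In this section, we determine which stable density is reached. Let $\Phi_t$ be the flow of $\dot x=-\nabla U(x)$. A *pass* is a critical point $z$ in the closure of two distinct components $C_z^+$ and $C_z^-$ of $\{U<U(z)\}$, called its *sides*. If $U$ is a Morse function, a pass has index one, and one orbit leaves it into each side.

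**Assumption 5.1** *$U$ is a Morse function with distinct critical values. The two orbits leaving each pass $z$ converge to local minima $m_z^\pm\in C_z^\pm$.*

This assumption is generic (see [16]) and is in force throughout the section.

### 5.1 The Fill–Spill–Merge Rule

A *node* is either $M$ or a side of a pass. We use the following facts from elementary Morse theory. If a node $C$ contains no pass, all nonempty sets $C\cap\{U<g\}$ are connected. Otherwise, let $z$ be the highest pass in $C$. Then $C\cap\{U<g\}$ is connected for $g>U(z)$. For $g=U(z)$ it equals $C_z^+\cup C_z^-$, which contains all the local minima in $C$.

For $s\in[0,\infty)$, define the *capacities* of the sides by

$$\kappa_z^\pm:=\frac1k\int_{C_z^\pm}\big(U(z)-s-U\big)_+.$$

Let $L(C,v)$ be the function of the form $k^{-1}(h-U)_+\mathbf 1_C$ with mass $v\ge0$. Given a nonnegative measure $b$ on the local minima in a node $C$, define $P_s(C,b)$ recursively. Here $z$ is the highest pass in $C$, and we drop it from the notation.

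1. **Fill or merge.** If $C$ contains no pass, or if $b(C)\ge\kappa^++\kappa^-$, then $P_s(C,b):=L(C,b(C))$.
2. **Spill.** Otherwise, if $b(C^+)\ge\kappa^+$, then
$$P_s(C,b):=L(C^+,\kappa^+)+P_s(C^-,b'),\qquad b':=b|_{C^-}+\big(b(C^+)-\kappa^+\big)\delta_{m^-}.$$
The case $b(C^-)\ge\kappa^-$ is symmetric.
3. **Separate.** If $b(C^\pm)<\kappa^\pm$ for both signs, then $P_s(C,b):=P_s(C^+,b|_{C^+})+P_s(C^-,b|_{C^-})$.

For $s\ge\max U-\min U$, all capacities vanish, and $P_s(M,b)=\rho_*$ whenever $b(M)=1$.

### 5.2 The Clock and the Initial Relaxation

The *clock* of a schedule is

$$s(t):=\max_{0\le u\le t}T(u)\log(1+u).$$

Fix $V_0$. A *cold sequence* is a sequence of schedules with $T_j(0)\to0$. We write $s_j$, $V_j$ and $D_j$ for the corresponding clocks, solutions and dissipations.

**Lemma 5.1** *Consider a cold sequence and times $t_j\to\infty$ with $s_j(t_j)\to s\in[0,\infty]$.*

*(a) A subsequence of $V_j(t_j)$ converges to an $s$-stable density $\rho$.*

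*(b) Suppose, along that subsequence, that $s<\infty$, $u_j\le t_j$, $s_j(u_j)\to s'$, and $V_j(u_j)$ converges to an $s'$-stable density $\rho'$. Then $k\rho'+s'\le k\rho+s$. In particular, $\rho'=\rho$ if $s'=s$.*

*Proof* Let $s<d'<d''<d$. For large $j$ and $t\le t_j$, we have $T_j(t)\log(1+t)\le d'$, and so

$$e^{-d/T_j(t)}\le e^{-(d-d'')/T_j(0)}(1+t)^{-d''/d'}.$$

Thus (5) holds on $[0,t_j]$, and Lemma 3.3 gives (b).

For (a), let $v_j\le t_j$ attain the maximum defining $s_j(t_j)$ if $s>0$, and let $v_j=t_j$ if $s=0$. In both cases $v_j\to\infty$ and $T_j(v_j)\log v_j\to s$. By (3), there is $w_j\in[v_j/2,v_j]$ with $D_j(w_j)\le2E/v_j$. As in Theorem 4.1, a subsequence of $V_j(w_j)$ has an $s$-stable limit. By Lemma 3.3, $V_j(t_j)$ has the same limit. □

**Lemma 5.2** *There is a $0$-stable density $\rho^0$ such that $V_j(\tau_j)\to\rho^0$ for every cold sequence and all $\tau_j\to\infty$ with $s_j(\tau_j)\to0$. If $V_0$ is $0$-stable, then $\rho^0=V_0$.*

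*Proof* Let $V$ and $\tilde V$ start from $V_0$, with temperatures $T,\tilde T\le\theta$. Let $\psi$ solve $-\Delta\psi=V-\tilde V$. Integration by parts gives

$$\frac12\frac d{dt}\int|\nabla\psi|^2=-\int(V-\tilde V)\big(p_T(V)-p_{\tilde T}(\tilde V)\big)+\int\Big[\frac12\Delta U|\nabla\psi|^2-\nabla^2U(\nabla\psi,\nabla\psi)\Big].$$

The quadratic part of $p$ contributes a nonpositive term, and the linear part contributes $O(\theta)$. Gronwall's inequality yields $\|V(t)-\tilde V(t)\|_{H^{-1}}^2\le K\theta e^{Kt}$.

By Lemma 5.1(a), it suffices to show that any two limits $\rho=\lim V_j(\tau_j)$ and $\tilde\rho=\lim\tilde V_j(\tilde\tau_j)$ agree. Let $u_j\le\min\{\tau_j,\tilde\tau_j\}$ tend to infinity so slowly that $V_j(u_j)-\tilde V_j(u_j)\to0$ in $H^{-1}$. Along a subsequence, these uniformly bounded densities have a common $0$-stable limit. By Lemma 5.1(b), it equals both $\rho$ and $\tilde\rho$. The last claim is Lemma 5.1(b) with $u_j=0$. □

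Let $a$ be the probability measure that gives each local minimum the mass of $\rho^0$ in its basin of attraction under $\Phi_t$.

### 5.3 Where Spilled Mass Goes

Fix a cold sequence and times $t_j\to\infty$ such that $s_j(t_j)\to s<\infty$ and $V_j(t_j)\to\rho$. The density $\rho$ is $s$-stable. Put $\tau_j=\min\{t_j,1/T_j(0)\}$, so that $V_j(\tau_j)\to\rho^0$. Define

$$q:=U+k\rho+s,\qquad G(x):=\min_y\max\{H(x,y),q(y)\},\qquad\Omega:=\{G>U\}.$$

The function $G$ is continuous and $G\ge U$. For $g>U(x)$,

$$G(x)\ge g\iff q\ge g\ \text{ on } C(x,g).\tag{8}$$

For $x\in\Omega$, call $C(x,G(x))$ a *valley*. Applying (8) in both directions to two of its points shows that $G$ is constant on it. Hence the valleys partition $\Omega$. Each contains a local minimum, so there are finitely many. Their closures, the *closed valleys*, are forward invariant under $\Phi_t$.

By Lemma 5.1, any times $u_j\in[\tau_j,t_j]$ have a subsequence along which $s_j(u_j)\to s'$ and $V_j(u_j)\to\rho'$, where $\rho'$ is $s'$-stable and $k\rho'+s'\le k\rho+s$. If $x$ is wet for $\rho'$ with level $h'$, then $q\ge h'+s'$ on $C(x,h'+s')$, so $x\in\Omega$. It follows that $\rho^0$ and $\rho$ vanish outside $\Omega$, and that

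$$\sup_{\tau_j\le t\le t_j}\Big[\int\big(kV_j(t)+s_j(t)-k\rho-s\big)_++\int_{M\setminus\Omega}V_j(t)\Big]\to0.\tag{9}$$

The next lemma is the key estimate. Away from the valleys and the critical points, noise and repulsion have no cumulative effect, although the time interval may be exponentially long.

**Lemma 5.3** *Let $S$ be a compact set that is disjoint from $\overline\Omega$ and contains no critical point. Then*

$$\int_{\tau_j}^{t_j}\int_Sp_{T_j}(V_j)\,dx\,dt\to0.$$

*Proof* It suffices to treat a neighborhood of a point $x\in S$. Below, $j$ is large, $t\in[\tau_j,t_j]$, and $K$ denotes constants independent of $j$ and $t$. We often omit $j$.

*Step 1: a Poincaré inequality.* Put $U_0=U(x)$. Choose coordinates centered at $x$ whose first coordinate is $U-U_0$. Choose a cube $Q=(-5\eta,5\eta)^n$ whose closure lies in the chart and misses $\overline\Omega$. Let $x'=(-4\eta,0,\dots,0)$.

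Since $G(x')=U(x')$, there is $y$ with $H(x',y)\le U_0-4\eta$ and $q(y)\le U_0-4\eta$. Thus $O:=C(x',U_0-\eta)$ contains a small ball $Y$ about $y$ on which $q<U_0-3\eta$.

For $|\ell-U_0|\le\eta$, let $Q_\ell$ be the box $Q\cap\{U<\ell\}$. If a Lipschitz function $f$ vanishes on at least half of $Y$, then

$$\int_{Q_\ell}f^2\le K\int_{\{U<\ell\}}|\nabla f|^2,\tag{10}$$

uniformly in $\ell$. Indeed, apply Poincaré's inequality along a fixed chain of balls in $O$ from $Y$ to a ball about $x'$, and then on $Q_\ell$.

*Step 2: a weighted bound.* By (9) and $T\log V\le T\log B$, on at least half of $Y$ we have

$$\mu\le q-s_j(t)+\eta\le\ell-\eta-s_j(t).$$

There, by (2), the function $r_\ell:=R_T(\mu-\ell)$ is at most

$$\beta(t):=e^{-(s_j(t)+\eta)/T_j(t)}\le(1+t)^{-1-\eta/(s+1)}.\tag{11}$$

The inequality in (11) uses $T_j(t)\log(1+t)\le s_j(t)\le s+1$.

Let $\Psi(r)=\frac23kr^{3/2}+2Tr^{1/2}$. Then $|\nabla\Psi(r_\ell)|^2=r_\ell|\nabla\mu|^2$, and $r_\ell\le V$ on $\{U<\ell\}$. Applying (10) to $(\Psi(r_\ell)-\Psi(\beta))_+$ gives

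$$\int_{Q_\ell}\Psi(r_\ell)^2\le K(D+\beta).$$

We integrate this over $\ell$. At a point of $Q':=Q\cap\{|U-U_0|<\eta/2\}$, we have $r_\ell\ge V/2$ whenever

$$0<\ell-U<\min\{\eta/2,\ kV/2+T\log2\}.$$

Since $V\le B$, this interval has length at least $(T+kV)/K$. Also $\Psi(V/2)^2\ge V(T+kV)^2/K$. Therefore

$$\int_{Q'}V(T+kV)^3\le K(D+\beta).\tag{12}$$

*Step 3: removing the weight.* Let $\chi:M\to[0,1]$ be smooth, supported in $Q'$, and equal to $1$ on a ball $Y'$ about $x$. From $V\nabla\mu=V\nabla U+\nabla p_T(V)$ we obtain

$$V|\nabla\mu|^2\ge V|\nabla U|^2+2\nabla U\cdot\nabla p_T(V)+k^2V|\nabla V|^2.$$

Multiplying by $\chi^3$ and integrating the middle term by parts gives

$$\int\chi^3\big(V|\nabla U|^2+k^2V|\nabla V|^2\big)\le D+K\int\chi^2V(T+kV).$$

The last integrand is $(\chi^3V)^{2/3}\big(V(T+kV)^3\big)^{1/3}$, and $|\nabla U|$ is bounded away from zero on $Q'$. Young's inequality and (12) thus bound the left side by $K(D+\beta)$. By (3) and (11),

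$$\int_{\tau_j}^{t_j}\int_{Y'}\big(V+V|\nabla V|^2\big)\le K.\tag{13}$$

In particular, the integral of $TV$ over $[\tau_j,t_j]\times Y'$ tends to zero.

*Step 4: the quadratic term.* Let $\theta>0$. Compactness of the embedding $H^1(Y')\subset L^2(Y')$ gives $\|f\|_2^2\le\theta\|\nabla f\|_2^2+K_\theta\|f\|_1^2$ on $Y'$. Apply this to $f=V^{3/2}$ and integrate in time. Using $V\le B$ and (13),

$$\int_{\tau_j}^{t_j}\int_{Y'}V^3\le K\theta+KK_\theta\sup_{\tau_j\le t\le t_j}\int_{Y'}V(t).$$

The supremum tends to zero by (9), and $\theta$ is arbitrary. So the integral of $V^3$ tends to zero. By (13) and the Cauchy–Schwarz inequality, so does that of $V^2$. □

Call a compact set $A$ *closed downstream* if it is forward invariant, contains the unstable manifold of each of its critical points, and contains every closed valley that it meets.

**Lemma 5.4** *If $A$ is closed downstream, then $\int_A\rho\ge a(A)$.*

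*Proof* Assume $\emptyset\ne A\ne M$. We use a standard construction of Lyapunov functions (see [17]). Choose an open $N\supset A$ whose closure misses all critical points and closed valleys not contained in $A$.

We first show that, for every open $N'$ with $A\subset N'\subset N$, orbits starting close enough to $A$ stay in $N'$. Otherwise, there are points approaching $A$ whose first exit points converge to some $y\in\partial N'$. The exit times tend to infinity because $A$ is forward invariant. The backward orbit of $y$ therefore lies in $\overline N$, and it converges to a critical point in $A$. Then $y\in A$, a contradiction.

Let $\xi:M\to[0,1]$ be smooth, equal to $0$ near $A$ and to $1$ near $M\setminus N$. Put

$$\zeta(x)=\int_0^\infty\xi(\Phi_tx)\,dt\in[0,\infty].$$

This function is lower semicontinuous and nonincreasing along orbits. It vanishes near $A$ and exceeds some $\zeta_0>0$ outside $N$. If $\zeta(x)<\infty$, the orbit of $x$ converges to a critical point in $A$. Nearby orbits then stay in $\{\xi=0\}$ after a fixed time, so $\zeta$ is smooth near $x$.

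Let $\phi=f(\zeta)$, where $f$ is smooth and nonincreasing, $f(0)=1$, and $f=0$ on $[\zeta_0,\infty]$. Then $\phi$ is smooth, $\nabla U\cdot\nabla\phi\le0$, and $\phi=\mathbf 1_A$ on $\Omega$. The set $S=\operatorname{supp}\nabla\phi\subset N\setminus A$ satisfies the hypotheses of Lemma 5.3. By (1),

$$\frac d{dt}\int\phi V_j=\int p_{T_j}(V_j)\Delta\phi-\int V_j\nabla U\cdot\nabla\phi\ge-K\int_Sp_{T_j}(V_j).$$

Integrating over $[\tau_j,t_j]$ and passing to the limit gives $\int_A\rho\ge\int_A\rho^0$. A point of $\Omega$ belongs to $A$ if and only if the limit of its orbit does. Hence $\int_A\rho^0=a(A)$. □

### 5.4 The Limiting Trajectory

**Theorem 5.1** *Let Assumption 5.1 hold, let $V_0$ be a continuous probability density, and let $a$ be defined as in Sect. 5.2. For every $\varepsilon>0$ there are $T_\varepsilon>0$ and $t_\varepsilon<\infty$ such that, for every schedule with $T(0)\le T_\varepsilon$,*

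$$\big\|V(t)-P_{s(t)}(M,a)\big\|_{L^1}\le\varepsilon\qquad\text{for all } t\ge t_\varepsilon.$$

*The curve $s\mapsto P_s(M,a)$ is Lipschitz in $L^1$, with constant $2\operatorname{vol}(M)/k$.*

*Proof* We first show that $\rho=P_s(M,a)$ in the setting of Sect. 5.3. Call a pair $(C,b)$ *consistent* if

$$\int_C\rho=b(C),\qquad\text{and}\qquad\int_A\rho\ge b(A)\ \text{ for every closed downstream } A\subset C.$$

By Lemma 5.4, $(M,a)$ is consistent. We prove, by induction on the number of passes in $C$, that consistency implies $\rho=P_s(C,b)$ on $C$.

There are finitely many lakes, since each contains a local minimum. If $C$ has wet points, let $h$ be their highest level. If $C\cap\{U<h+s\}$ is connected, then (4) gives $k\rho=(h-U)_+$ on $C$, that is, $\rho=L(C,b(C))$ there. The last identity also holds when $C$ has no wet points. This settles nodes without passes.

Now let $z$ be the highest pass in $C$, and put $g=U(z)$. If a wet point of $C$ has level greater than $g-s$, the preceding argument applies and shows that $b(C)\ge\kappa^++\kappa^-$. This is rule 1.

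Otherwise $k\rho\le(g-s-U)_+$ on $C$. Then $C^+\cup C^-$ carries all the mass in $C$, and $\int_{C^\pm}\rho\le\kappa^\pm$. Call a side *full* if equality holds, or equivalently if $q\ge g$ on that side.

Suppose that a side, say $C^-$, is not full. Choose $y\in C^-$ with $q(y)<g$. Choose $g'<g$ greater than $q(y)$ and than all critical values below $g$. For $x\in C^-$ with $U(x)\ge g'$, we have $H(x,y)=U(x)$, so $x\notin\Omega$. Every valley meeting $C^-$ therefore lies in $C^-\cap\{U<g'\}$. Hence $C^-\cap\{U\le g'\}$ is closed downstream, and it contains all the wet points and local minima of $C^-$. Consistency gives

$$b(C^-)\le\int_{C^-}\rho<\kappa^-.\tag{14}$$

There are three cases.

*Both sides are full.* Then $k\rho=(g-s-U)_+$ on $C$ and $b(C)=\kappa^++\kappa^-$. This is rule 1.

*Neither side is full.* Then (14) holds on both sides. Comparing total masses gives $\int_{C^\pm}\rho=b(C^\pm)$. Rule 3 applies, and both restricted pairs are consistent.

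*Only $C^+$ is full.* By (14) and equality of total masses, $b(C^+)\ge\kappa^+$ and $b(C)<\kappa^++\kappa^-$. So rule 2 applies. We have $\rho=L(C^+,\kappa^+)$ on $C^+$ and $\int_{C^-}\rho=b'(C^-)$. It remains to show that $\int_A\rho\ge b'(A)$ for every closed downstream $A\subset C^-$. If $m^-\notin A$, this holds because $b'(A)=b(A)$.

If $m^-\in A$, let $\gamma$ be the orbit from $z$ to $m^-$, and put

$$A'=A\cup\overline{C^+}\cup\gamma\subset C.$$

This set is compact and forward invariant. Its critical points are $z$ and those of $A$ and $C^+$, so it contains their unstable manifolds.

A closed valley meeting $\gamma$ contains $m^-$ and hence lies in $A$. In particular, all wet points of $\gamma$ lie in $A$. On $\overline{C^+}$ we have $G\ge g$ by (8), and $G\le\max\{H(\cdot,y),q(y)\}\le g$. A valley whose closure meets $\overline{C^+}$ is therefore a component of $\{U<g\}$, so it is $C^+$ or $C^-$. The latter is not a valley.

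Thus $A'$ is closed downstream, and

$$\int_A\rho+\kappa^+=\int_{A'}\rho\ge b(A')=b(A)+b(C^+).$$

This is the required inequality. So $(C^-,b')$ is consistent, and the induction is complete.

Next, let $s'<s$ and take $T_j\equiv1/j$, $u_j=e^{js'}+j$ and $t_j=e^{js}+j$. What we have proved, together with Lemma 5.1, gives $P_{s'}(M,a)\le P_s(M,a)+(s-s')/k$. Since the masses are equal, the Lipschitz bound follows.

Finally, suppose the uniform estimate fails for some $\varepsilon$. Then it fails along a cold sequence at times $t_j\to\infty$, and we may assume $s_j(t_j)\to s\in[0,\infty]$. Along a subsequence, $V_j(t_j)$ converges to $P_s(M,a)$ if $s<\infty$, and to $\rho_*$ if $s=\infty$. In either case $P_{s_j(t_j)}(M,a)$ has the same limit, a contradiction. □

Two special cases are worth recording. At constant temperature $T$, for every $s>0$,

$$V(e^{s/T})\to P_s(M,a)\quad\text{as } T\downarrow0.$$

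No exceptional values of $s$ have to be excluded. For $T(t)=c/\log(t_0+t)$, the clock increases to $c$, so the limit in Theorem 4.1 satisfies

$$V_\infty\to P_c(M,a)\quad\text{as } t_0\to\infty.$$

## 6 Illustration: Three Wells

Assume (6) and Assumption 5.1, and let $U$ have exactly three local minima $x_*$, $m_1$ and $m_2$. Suppose that a pass $z_1$ joins the wells of $x_*$ and $m_1$, and that a higher pass $z_2$ joins these two to the well of $m_2$. Put $a_i=a(\{m_i\})$, and let $\kappa_i(s)$ be the capacity of the side of $z_i$ containing $m_i$. Let $\iota=1$ if an orbit from $z_2$ ends at $m_1$, and $\iota=0$ otherwise.

By (6), a side of $z$ containing $x_*$ has capacity greater than one unless $U(z)-s\le h_*$, in which case the traps joined at or below $z$ have no capacity. The recursion therefore gives the masses in the two traps as

$$v_2(s)=\min\{a_2,\kappa_2(s)\},\qquad v_1(s)=\min\big\{a_1+\iota\,(a_2-\kappa_2(s))_+,\ \kappa_1(s)\big\}.$$

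The second trap keeps its mass until its capacity falls to $a_2$, and then drains over a whole interval of exponential time scales. If $\iota=1$, the first trap collects this mass for as long as it has room, so $v_1$ can rise before it falls. Heights and volumes alone therefore do not determine the outcome. The destination of the orbit leaving $z_2$ also matters.

## 7 Conclusions

On a compact manifold, the density of a self-repelled diffusion converges under every smooth schedule decreasing to zero. Under the gap condition (6), repulsion leaves the critical cooling constant unchanged, but it limits the cost of faster cooling to the volume in (7). For generic objectives and low initial temperature, the slow evolution depends on the schedule only through its clock, and it is given by the fill–spill–merge rule with lowered passes.

The results concern the exact density with fixed $k$, and they give no rate of convergence. It remains to determine how many particles are needed to follow the same curve for exponentially long times. Passes of equal height are also not covered by Theorem 5.1. There, one expects subexponential prefactors to decide how the spilled mass is divided.
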